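# A Short Hardness Proof for Preferences over Subsets of Structured Objects

Claude

*Autonomous unpublished manuscript*

## Abstract

A preference over sets of attributed items can be given by naming some counting properties of sets and ranking their values with a TCP-net. Binshtok, Brafman, Domshlak, and Shimony proved that finding an optimal subset is then NP-hard, even when all attributes are binary and all set properties are atomic. We give a short proof of this theorem by reduction from Exact Cover. It uses one kind of Boolean property, a network without arcs, and no auxiliary lemmas. Applied to graph 3-coloring, the same argument shows that the problem is NP-hard with a single attribute and one logical connective per property, as those authors conjectured. That second reduction uses two items per attribute value.

## 1. Introduction

Choosing a committee, a festival program, or the contents of a newspaper means choosing a *set*, and the merit of a set often depends on how many members of each kind it has. Binshtok, Brafman, Domshlak, and Shimony (2009) proposed a formalism for such choices. The user lists set properties, such as "at least two members are experienced", and states preferences over their values. The computational task, denoted $\mathcal{POS}$, is to find an optimal subset of the available items.

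Their principal complexity result, Theorem 1 of that paper, is that $\mathcal{POS}$ with TCP-net preferences is NP-hard even for binary attributes and atomic set properties. Their proof simulates minimum vertex cover. It therefore needs Boolean properties to express covering, a many-valued counter to express size, and importance arcs to give covering priority over size. A proposition and two lemmas then show that these parts work together.

In this note we observe that there is no need to simulate minimization. If each element must be covered *exactly once*, a single kind of property describes the whole problem, and a solution has the best value of every property. No trade-off arises, so the counter, the importance arcs, and the three intermediate statements all disappear. The resulting proof joins two known ingredients: the incidence encoding of exact cover, used for committee selection by Lang and Skowron (2015), and the dominance argument that Binshtok et al. use for their Theorem 2. It proves their Theorem 1 in full, and the only result it assumes is the NP-completeness of Exact Cover.

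We then apply the argument to items with a single attribute. One further reduction proves the other two hardness theorems of Binshtok et al., together with their conjecture that one connective per property suffices for hardness.

## 2. Specifying Set Preferences

We recall the part of the formalism that we need.

### 2.1 Items and Set Properties

An instance contains a finite set $\mathcal{S}$ of items, each of which assigns a value to every attribute. An item formula $\varphi$ is a propositional combination of atoms $X = x$, where $X$ is an attribute and $x$ is one of its values. For $S \subseteq \mathcal{S}$, let $|\varphi|(S)$ be the number of items in $S$ that satisfy $\varphi$. The Boolean set property
$$\langle |\varphi| = t \rangle$$
is true of $S$ exactly when $|\varphi|(S) = t$. It is *atomic* if $\varphi$ is an atom. The full language also has inequalities and integer-valued properties, but our reductions use neither.

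### 2.2 Preferences and Optimal Subsets

A TCP-net (Brafman, Domshlak, & Shimony, 2006) over the set properties orders the assignments of values to those properties. One subset *dominates* another if its assignment is strictly preferred. A subset is *optimal* if no subset of $\mathcal{S}$ dominates it, and $\mathcal{POS}$ asks for any optimal subset. As this is a search problem, NP-hardness refers to polynomial-time reductions that call a solver for it. Each of our reductions makes one call.

We only use TCP-nets without arcs, over Boolean properties. Such a net names a preferred value for each property. An *improving flip* changes one property to its preferred value, and an assignment is strictly preferred to another if it can be reached from the latter by one or more improving flips (Boutilier, Brafman, Domshlak, Hoos, & Poole, 2004). As in Binshtok et al., this order does not depend on the available items, so intermediate assignments need not be realized by subsets of $\mathcal{S}$. An optimal subset always exists: take one with the largest number of preferred values.

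## 3. Complexity Analysis

We keep the parameters of Binshtok et al.:

- $a$ is the number of attributes.
- $d$ is the largest size of an attribute domain.
- $k$ is the largest number of connectives in the formula of a property.
- $\mu$ is the largest number of items that share a value of an attribute.

### 3.1 Binary Attributes and Atomic Properties

**Theorem 1.** *With TCP-net preferences, $\mathcal{POS}$ is NP-hard even when all attributes are binary and all set properties are atomic ($d = 2$ and $k = 0$). This remains true if, in addition, all properties are Boolean and the net has no arcs.*

*Proof.* We reduce from Exact Cover, which is NP-complete (Karp, 1972). Given a family $\mathcal{F}$ of subsets of a finite set $U$, it asks whether $\mathcal{F}$ has an *exact cover*, that is, a subfamily in which each element of $U$ lies in exactly one member.

Let the items be the members of $\mathcal{F}$. For each $u \in U$, introduce an attribute $X_u$, equal to $1$ on the items that contain $u$ and to $0$ on the others, and the property
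$$P_u = \langle |X_u = 1| = 1 \rangle,$$
with *true* unconditionally preferred. This instance has the required form and is built in polynomial time.

A subfamily makes every $P_u$ true if and only if it is an exact cover. Hence an exact cover dominates every subfamily that is not one: flip the false properties of the latter to true, one at a time. So if an exact cover exists, every optimal subset is an exact cover. We can therefore decide Exact Cover by computing one optimal subset and checking whether it is an exact cover. $\square$

As an example, take $U = \{1,2,3\}$ and the following three items.

| item | $X_1$ | $X_2$ | $X_3$ |
|---|---|---|---|
| $F_1 = \{1,2\}$ | 1 | 1 | 0 |
| $F_2 = \{2,3\}$ | 0 | 1 | 1 |
| $F_3 = \{3\}$ | 0 | 0 | 1 |

The subset $\{F_1,F_2\}$ covers the element $2$ twice, so its assignment is $P_1\overline{P_2}P_3$. One improving flip leads to $P_1P_2P_3$, which is the assignment of the exact cover $\{F_1,F_3\}$.

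### 3.2 A Single Attribute and a Single Connective

Binshtok et al. also prove hardness for Boolean properties with $a=1$ and $k=2$ (their Theorem 2). At the end of their Section 5.1 they conjecture that $k=1$ is enough. Their reduction only encodes 2-SAT in that case, because each attribute value belongs to one item and so represents a two-way choice. Two items with the same value represent a three-way choice: we may select none, one, or both.

**Theorem 2.** *With TCP-net preferences, $\mathcal{POS}$ is NP-hard even when there is a single attribute, each of its values belongs to two items, and each set property is Boolean with a disjunction of two atoms as its formula ($a = 1$, $\mu = 2$, and $k = 1$). This remains true if the net has no arcs.*

*Proof.* We reduce from 3-colorability, which is NP-complete (Garey, Johnson, & Stockmeyer, 1976). Let $G=(V,E)$ be a simple graph, with each edge written as an ordered pair in an arbitrary way. The attribute $X$ has two values $v$ and $\bar v$ for each vertex $v$, and there are two items with each value. Write
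$$P_{uv} = \langle |X = u \vee X = \bar v| = 2 \rangle .$$
The properties of the instance are:

- $P_{vv}$ for each vertex $v$, with *true* preferred.
- $P_{uv}$ for each edge $(u,v)$, with *false* preferred.

The construction takes polynomial time. Call a subset *ideal* if it gives every property its preferred value.

For a subset $S$, put $c(v) = |X=v|(S) \in \{0,1,2\}$. The property $P_{vv}$ says that $|X=\bar v|(S) = 2-c(v)$. When this holds for all $v$, an edge property $P_{uv}$ says that $c(u) + 2 - c(v) = 2$, that is, $c(u) = c(v)$. Thus an ideal subset yields a proper 3-coloring $c$. Conversely, given a proper coloring $c : V \to \{0,1,2\}$, select $c(v)$ items of value $v$ and $2-c(v)$ items of value $\bar v$ for each $v$. By the same calculation, this subset is ideal.

An ideal subset dominates every subset that is not ideal, again by flipping one property at a time. Hence any given optimal subset is ideal if and only if $G$ is 3-colorable. Testing whether a subset is ideal takes polynomial time. $\square$

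This proves the conjecture, and with it Theorem 2 of Binshtok et al. Their Theorem 4 gives a polynomial-time algorithm when $a=1$, $k=1$, and $\mu=1$, provided that no formula is empty or uses negation. Our instances meet all these conditions except that $\mu=2$. The bound on $\mu$ in that theorem therefore cannot be raised unless P = NP.

### 3.3 GAI Preference Specification

Preferences may also be given by a generalized additively independent (GAI) value function, which is a sum of terms that each depend on some of the set properties. An optimal subset is then one of maximum value.

**Corollary 3.** *With GAI preferences over Boolean set properties, $\mathcal{POS}$ is NP-hard when $d=2$ and $k=0$, and also when $a=1$, $k=1$, and $\mu=2$.*

*Proof.* In either construction, let each property contribute $1$ if it has its preferred value and $0$ otherwise. An optimal subset has value equal to the number of properties if and only if some subset gives every property its preferred value. As shown above, this happens exactly when there is an exact cover or a proper 3-coloring, respectively. $\square$

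The second case implies Theorem 5 of Binshtok et al. The statements of their Theorems 2 and 5 place no bound on $\mu$, although their reductions achieve $\mu=1$ and ours does not.

## 4. Related Work

The formalism originates with Brafman, Domshlak, Shimony, and Silver (2006), and NP-hardness of the general problem already appears in Binshtok, Brafman, Shimony, Martin, and Boutilier (2007). The work closest to ours is Section 5 of Binshtok et al. (2009). From the proof of its Theorem 2 we take the use of a net without arcs, in which a subset with all the preferred values dominates every subset that lacks one. That proof encodes satisfiability with two families of properties, one for variables and one for clauses, whereas Exact Cover needs only one. The complementary values $v,\bar v$ in our Theorem 2 also come from that proof.

Exact cover is a familiar source of hardness in committee selection. Lang and Skowron (2015, Proposition 5) use the same table of binary attributes as we do, for sets of size three. They show that it is NP-complete to decide whether a committee of prescribed size can match prescribed attribute distributions. Their model has no TCP-net, and ours needs no committee size or target distribution, but the combinatorial encoding is the same and we claim no novelty for it. Related hardness results for committees with cardinality constraints are due to Bredereck, Faliszewski, Igarashi, Lackner, and Skowron (2017) and to Celis, Huang, and Vishnoi (2017).

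Expressing graph coloring by disequalities between bounded integers is also standard. For the hardness of integer comparisons that include $\neq$, see Rosenkrantz and Hunt (1980). Theorem 2 realizes such a disequality by preferring that a counting property be false. We are not aware of an earlier proof of the conjecture that it settles.

## 5. Conclusion

Optimal subset selection with binary attributes and atomic properties is NP-hard because a list of independent wishes of the form "exactly one item of this kind" already expresses Exact Cover. Conditional preferences, relative importance, and many-valued properties are not needed. The same holds for a single attribute, once formulas may contain one disjunction and each value may occur twice. Restricting only the arcs of the TCP-net therefore cannot make either class tractable, unless P = NP or the net without arcs is excluded.
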